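# Recovering the Optimal Mean from an Imperfect Squared Noise Network in Diffusion Probabilistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion probabilistic models (DPMs) can learn their optimal diagonal covariance through a network that predicts the squared noise (SN). This network is used as a companion to a noise prediction network. In this work, we ask whether it suffices by itself, although its regression target has lost every sign. We show that it does, and we determine the accuracy required. At one noise level in dimension $d$, linear programming converts any SN network with excess loss $S$ into a noise predictor with excess loss $\tilde O(d^{3/4}S^{1/4})$. This holds for every data distribution and is optimal up to logarithms. It yields a polynomial-time sampler once $S$ is below $d^{-3}$ by a polylogarithmic factor. Given all noise levels, the network determines the slightly noised data distribution to a worst-case squared total variation distance of $\tilde\Theta(\min\{1,d^3S\})$. Thus, the threshold $d^{-3}$ is sharp.

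## 1. Introduction

Diffusion probabilistic models (DPMs) (Sohl-Dickstein et al., 2015; Ho et al., 2020) generate data by reversing a noising process with Gaussian transitions. The mean of a transition comes from a network that predicts the noise $\epsilon$. For the covariance, Bao et al. (2022) introduce a second network, which predicts either the element-wise *squared noise* (SN) $\epsilon^2$ or the squared *noise prediction residual* (NPR).

Existing theory passes information from the mean to the covariance. It either assumes that the mean is known (Meng et al., 2021), or bounds the second-order error in terms of the first-order error (Lu et al., 2022). However, the SN loss does not involve the mean network at all. This raises the opposite question: *can an imperfect SN network supply the mean, and hence generate samples alone?*

We answer this question with matching upper and lower bounds. First, we recover the optimal mean from an arbitrary SN network, with an error of order the fourth root of its excess loss. The guarantee needs no smoothness of the network and no assumption on the data. Second, we prove that the fourth root cannot be improved. Third, we allow a sampler to combine all noise levels, and show that its optimal squared total variation error is $d^3$ times the excess loss, up to logarithms.

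In particular, sampling to a small constant error requires an excess SN loss of $\tilde\Theta(d^{-3})$, summed over coordinates. For a noise prediction network, a dimension-free excess loss is enough up to logarithms (Chen et al., 2023; Benton et al., 2024). Our results are theoretical, and we report no experiments.

## 2. Background

Let $q$ be a data distribution on $\mathbb R^d$. After rescaling, the state of a DPM at noise level $\sigma$ is $x=x_0+\sigma\epsilon$, where $x_0\sim q$ and $\epsilon\sim\mathcal N(0,I)$ are independent. Let $q_\sigma$ be its density. Differentiating the Gaussian kernel gives Tweedie's formulas

$$
\bar\epsilon(x):=\mathbb E[\epsilon|x]=-\sigma\frac{\nabla q_\sigma(x)}{q_\sigma(x)},\qquad 
h_i(x):=\mathbb E[\epsilon_i^2|x]=1+\sigma^2\frac{\partial_i^2q_\sigma(x)}{q_\sigma(x)}. \tag{1}
$$

We suppress the dependence of these functions, and of networks, on $\sigma$.

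Consider a DDPM step from $\sigma$ to $\sigma'$, where $\sigma^2=(1+\kappa)\sigma'^2$. Bao et al. (2022) show that the mean and the diagonal covariance maximizing the evidence lower bound are

$$
x-\frac{\kappa\sigma}{1+\kappa}\bar\epsilon(x),\qquad 
\frac{\kappa\sigma'^2}{1+\kappa}\mathbf 1+\Big(\frac{\kappa\sigma}{1+\kappa}\Big)^2\big(h(x)-\bar\epsilon(x)^2\big). \tag{2}
$$

They learn $\bar\epsilon$ and $h$ by least squares, using networks $\hat\epsilon$ and $\hat h$. The excess losses of the two regressions are

$$
M_\sigma(\hat\epsilon;q)=\mathbb E_{q_\sigma}\|\hat\epsilon-\bar\epsilon\|^2,\qquad 
S_\sigma(\hat h;q)=\mathbb E_{q_\sigma}\|\hat h-h\|^2 .
$$

Their NPR variant learns $\mathbb E[(\epsilon-\hat\epsilon(x))^2|x]$ in place of $h$.

Throughout, a network is an arbitrary measurable function. We assume $\hat h\ge0$, since taking the positive part can only lower its error. The symbols $C,c$ denote positive absolute constants that may change between occurrences.

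## 3. Method

We recover the mean at a single noise level in Section 3.1, prove that the rate is optimal in Section 3.2, and examine other covariance targets in Section 3.3. All proofs are in Appendix A.

### 3.1. The Optimal Mean from an Imperfect SN Network

Take $\sigma=1$, and let $p$ be the restriction of $q_\sigma$ to a line in the $i$-th coordinate direction. By Eq. (1), $p$ is a positive solution of the Schrödinger equation $p''=(h_i-1)p$, and we want its logarithmic derivative.

With an exact $h$, uniqueness is classical. The Wronskian of two solutions is constant, and for two Gaussian convolutions it vanishes at infinity. With an imperfect $\hat h$, there are two obstacles. The spectral gap of the equation can be arbitrarily small. Moreover, $\hat h$ is almost unconstrained where $p$ is small, so it can have a spurious ground state there.

We therefore look for an *approximate* nonnegative solution on the longest possible window around $x$. Fix $b\in(0,1/4]$, which serves as both the grid spacing and the error budget. Let

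$$
\lambda=2\sqrt{\log(1/b)},\qquad n_{\max}=\lceil\lambda/b^3\rceil,\qquad \hat V_j=\hat h_i(x+jb\sigma e_i)-1,
$$

where $e_i$ is the $i$-th basis vector. We call $(\psi_j)_{|j|\le n}$ *$n$-feasible* if

$$
\psi_0=1,\quad \psi_j\ge0,\quad b\sum_{|j|<n}|r_j(\psi)|\le b,\quad\text{where } r_j(\psi)=\frac{\psi_{j+1}-2\psi_j+\psi_{j-1}}{b^2}-\hat V_j\psi_j. \tag{3}
$$

This is a linear feasibility problem, and it is solvable for $n=1$. We take a solution for the largest feasible $n\le n_{\max}$, using a fixed measurable tie-breaking rule, and set

$$
\hat\epsilon_i(x)=\operatorname{clip}_{[-\lambda,\lambda]}\Big(\frac{\psi_{-1}-\psi_1}{2b}\Big). \tag{4}
$$

**Theorem 3.1.** *(Recovery of the optimal mean) For every $q$, $\sigma$ and $\hat h$, the estimate in Eq. (4) satisfies*

$$
M_\sigma(\hat\epsilon;q)\le C\log^2(1/b)\Big(db+\frac{\mathbb E_{q_\sigma}\|\hat h-h\|_1}{b}\Big).
$$

*In particular, if $S_\sigma(\hat h;q)\le S$ with $0<S\le d/256$, then $b=(S/d)^{1/4}$ gives*

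$$
M_\sigma(\hat\epsilon;q)\le C\,d^{3/4}S^{1/4}\log^2(d/S).
$$

The proof rests on two facts. A solution with a wrong initial slope becomes negative once $\int (p(x)/p(y))^2dy$, taken over the window, is large enough. Points that need a long window for this are sparse. The second fact removes any dependence on the size of the support.

### 3.2. Optimality of the Fourth Root

**Theorem 3.2.** *(Lower bound at one noise level) For every $d$, $\sigma$ and $0<S\le d$, there is a network $\hat h$ with the following property. For every function $\hat\epsilon$, some $q$ satisfies*

$$
S_\sigma(\hat h;q)\le S\quad\text{and}\quad M_\sigma(\hat\epsilon;q)\ge c\,d^{3/4}S^{1/4}.
$$

The example has two modes joined by a valley of shape $m\cosh x$. Both $e^x$ and $e^{-x}$ solve $p''=p$. As a result, reweighting the modes changes $h$ by only $O(m^2)$, while it changes $\bar\epsilon$ by a constant on a set of probability of order $m$. The two squared errors have orders $m^4$ and $m$.

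### 3.3. Other Covariance Targets

Recovery depends on using the SN target, and on keeping its coordinates separate.

**Proposition 3.3.** *(NPR and isotropic targets)*

1. *For any $v\in\mathbb R^d$, the distributions $\mathcal N(\pm v,I)$ have the same optimal covariance at every noise level. For $\hat\epsilon(x)=\sigma x/(1+\sigma^2)$, they also have the same exact NPR function at every noise level.*
2. *Let $\sigma^2=1/2$ and $d\ge C$. There are distributions $q^\pm$ and one function that approximates $\mathbb E[\|\epsilon\|^2|x]$ under both with mean squared error at most $e^{-cd}$, although $\max_\pm M_\sigma(\hat\epsilon;q^\pm)\ge c$ for every $\hat\epsilon$.*

## 4. Implementation

Fix noise levels $\sigma_{\min}<\sigma_{\max}$, and suppose that

$$
\Lambda:=\log(\sigma_{\max}^2/\sigma_{\min}^2)\ge1,\qquad \mathbb E_q\|x_0\|^2\le\rho\,\sigma_{\max}^2 . \tag{5}
$$

Making $\rho$ small by increasing $\sigma_{\max}$ costs only a logarithm in $\Lambda$. Let $N=\lceil\Lambda/b\rceil$, $1+\kappa=e^{\Lambda/N}$ and $\sigma_n^2=(1+\kappa)^n\sigma_{\min}^2$.

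**Algorithm 1** Sampling with the SN network alone

1. Draw $x\sim\mathcal N(0,\sigma_{\max}^2I)$.
2. For $n=N,\dots,1$:
   - Compute each coordinate of $\hat\epsilon(x)$ at level $\sigma_n$ by Eq. (3) and Eq. (4), using bisection on the window size.
   - Draw $z\sim\mathcal N(0,I)$ and set $x\leftarrow x-\frac{\kappa\sigma_n}{1+\kappa}\hat\epsilon(x)+\sqrt{\frac{\kappa}{1+\kappa}}\,\sigma_{n-1}z$.
3. Return $x$.

**Corollary 4.1.** *(Sampling) Suppose Eq. (5) holds and $S_{\sigma_n}(\hat h;q)\le S$ for $1\le n\le N$, where $0<S\le d/256$ and $b=(S/d)^{1/4}$. Then the output law $\hat q$ satisfies*

$$
D_{\rm KL}(q_{\sigma_{\min}}\|\hat q)\le\rho/2+C\Lambda(d^3S)^{1/4}\log^2(d/S).
$$

*The algorithm makes $O(\Lambda d^2S^{-1}\sqrt{\log(d/S)})$ evaluations of $\hat h$. The number and size of its linear programs are polynomial in $d$, $1/S$ and $\Lambda$.*

## 5. Extension to DPMs with Continuous Timesteps

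Algorithm 1 treats each noise level separately. With continuous timesteps, one might hope to tolerate a much larger error by comparing levels. The next two results determine what is possible.

**Theorem 5.1.** *(Stability over all noise levels) Suppose $q^+$ and $q^-$ satisfy Eq. (5). Let $0<S\le1$, and suppose one network satisfies $S_\sigma(\hat h;q^\pm)\le S$ for all $\sigma\in[\sigma_{\min},\sigma_{\max}]$. Then*

$$
\mathrm{TV}(q^+_{\sigma_{\min}},q^-_{\sigma_{\min}})^2\le4\rho+C\Lambda^4d^3S\log^2(e/S).
$$

The main step is a weighted interpolation inequality that holds for all Gaussian convolutions (Lemma A.3).

**Theorem 5.2.** *(The factor $d^3$ is necessary) For every $d\ge2$ and $\theta\in(0,1/2]$, there are distributions $q^\pm$ with second moments at most $Cd\log^2(2d)$, and a network $\hat h$, such that*

$$
\sup_{\sigma>0}S_\sigma(\hat h;q^\pm)\le C\theta^2d^{-3}\log^C(2d),\qquad 
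\mathrm{TV}(q^+_\sigma,q^-_\sigma)\ge\theta/2\quad\text{for all }\sigma\le1 .
$$

*Moreover, $\hat h$ is the exact SN function of a third distribution.*

The construction places the valley of Section 3.2 in every coordinate, with $m\asymp1/d$, and biases the parity of the $d$ modes. At low noise, the SN loss is about $dm^4\asymp d^{-3}$. At higher noise, the parity is already lost.

These theorems identify the minimax error. Take $\sigma_{\min}\le1$ and $\rho\le S$, with $\sigma_{\max}$ large enough that Eq. (5) admits the examples. A sampler that uses any distribution consistent with $\hat h$ and Eq. (5) attains the bound of Theorem 5.1. Conversely, every sampler errs by at least $\theta/4$ on one of the two distributions in Theorem 5.2. Hence the optimal worst-case squared total variation error is

$$
\min\{1,\ d^3S\},
$$

up to factors polynomial in $\Lambda$ and $\log(ed/S)$.

## 6. Related Work

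**Covariance estimation in DPMs.** The SN and NPR networks are due to Bao et al. (2022). The closest earlier objective is the diagonal second-order loss of Meng et al. (2021), which is the SN loss under a particular parameterization. Their guarantee takes the first-order score as given, and their training adds a first-order loss. Lu et al. (2022) control high-order errors using lower-order ones. Ou et al. (2025) and Yakovlev et al. (2025) obtain second-order information by differentiating a score estimate. Akhtar et al. (2026) and Xia et al. (2026) study non-diagonal covariances. To our knowledge, no earlier work recovers the mean or the distribution from an imperfect SN network.

**Score matching and time scores.** Koehler et al. (2023) show that bottlenecks prevent the score at one noise level from stably determining the density. Theorem 3.1 shows that, one derivative higher, arbitrary bottlenecks cost only a fourth root. The isotropic target in Proposition 3.3 is an affine function of the time score (Choi et al., 2022; Guth et al., 2025).

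**Techniques.** The sensitivity of double-well ground states to small perturbations is classical (Jona-Lasinio et al., 1981; Simon, 1985), and it motivates our valley example. Lemma A.1 is a robust discrete form of Sturm comparison, and Lemma A.3 is in the spirit of the Landau–Kolmogorov inequalities. The lower bounds use the standard reductions of Le Cam and Assouad. The passage from Theorem 3.1 to Corollary 4.1 is a known type of argument (Benton et al., 2024; Reeves & Pfister, 2025).

## 7. Conclusion

An imperfect SN network is a generative model by itself. It determines the optimal mean at a sharp fourth-root rate, and it supports sampling at the sharp threshold $d^{-3}$. Two questions remain open. Algorithm 1 attains the threshold, but we do not know an efficient sampler with the linear dependence on $S$ in Theorem 5.1. We also do not know whether the isotropic target becomes stable when all noise levels are available.

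## Appendix A. Proof

We repeatedly use the following reduction. Rescale so that $\sigma=1$, and condition on all coordinates of $x$ except the $i$-th. Then $\epsilon_i$ is still standard Gaussian and independent of $x_{0,i}$. We obtain a scalar model $x=x_0+\epsilon$, whose density $p$ satisfies $\int|p'|\le1$ and

$$
\frac{p(x+y)}{p(x)}=\mathbb E\big[e^{-y\epsilon-y^2/2}\,\big|\,x\big]. \tag{6}
$$

### A.1. Proof of Theorem 3.1

We work in the scalar model. Put

$$
u_j=\frac{p(x+jb)}{p(x)},\qquad \epsilon^b(x)=\frac{u_{-1}-u_1}{2b},\qquad V^b(x)=\frac{u_1-2+u_{-1}}{b^2},\qquad \xi=|V^b-\hat h+1|.
$$

Then $|r_j(u)|=\xi(x+jb)u_j$. Let $\psi$ be the sequence used in Eq. (4), and let $\delta=(\psi_{-1}-\psi_1)/(2b)-\epsilon^b$.

Fix $t\in(0,2\lambda]$. Let $k_+$ be the least $k\ge1$ with

$$
b\sum_{0\le j<k}\frac1{u_ju_{j+1}}>\frac2t .
$$

It is finite because $p$ is bounded. Define $k_-$ by reflection, and let $k=\max(k_+,k_-)$.

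**Lemma A.1.** *(Robust Sturm comparison) Suppose $k\le n_{\max}$, $b\sum_{|j|<k}|r_j(u)|\le b$ and $\max_{|j|<k}u_j\le t/(4b)$. Then $|\delta|\le t$.*

*Proof.* The sequence $u$ is $k$-feasible. Hence the selected window has size at least $k$, and the restriction of $\psi$ is $k$-feasible. Let $w_j=(u_{j+1}\psi_j-u_j\psi_{j+1})/b$. Direct computation gives

$$
\delta=\frac{w_{-1}+w_0}2,\qquad 
w_j-w_{j-1}=b\big(\psi_jr_j(u)-u_jr_j(\psi)\big),\qquad 
\frac{\psi_{j+1}}{u_{j+1}}=\frac{\psi_j}{u_j}-\frac{bw_j}{u_ju_{j+1}} .
$$

Suppose $\delta>t$. If $0\le j<k$ and $\psi_l\le u_l$ for $0\le l\le j$, then

$$
w_j\ge\delta-\sum_{l=0}^j|w_l-w_{l-1}|\ge t-\frac t{4b}\cdot2b=\frac t2,
$$

and so $\psi_{j+1}\le u_{j+1}$. Since $\psi_0=u_0$, induction gives $w_j\ge t/2$ for all $0\le j<k$. Therefore

$$
\frac{\psi_k}{u_k}\le1-\frac t2\,b\sum_{0\le j<k}\frac1{u_ju_{j+1}}<0,
$$

a contradiction. Reflection excludes $\delta<-t$. ∎

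For $n\ge1$, let $B_n=\{x:u_1\le2,\ k_+\ge n\}$.

**Lemma A.2.** *(Long windows are sparse) Let $I$ consist of $n$ consecutive points of a lattice $y+b\mathbb Z$. For every $\theta>0$,*

$$
b\sum_{x\in I\cap B_n,\ p(x)\le\theta}p(x)\le C\theta\min\{nb,1/t\}.
$$

*Proof.* The bound $\theta nb$ is immediate. Suppose $K\ge1$ points of $I\cap B_n$ have density in $(\theta'/2,\theta']$, and let $x_*$ be the leftmost. Since $k_+(x_*)\ge n$,

$$
b\sum_{0\le j<n-1}\frac{p(x_*)^2}{p(x_*+jb)\,p(x_*+(j+1)b)}\le\frac2t .
$$

At least $K-1$ of the points occur as $x_*+jb$ in this sum. Each contributes at least $b(\theta'/2)^2/(2\theta'^2)=b/8$. Thus $Kb\le b+16/t\le C/t$, because $tb\le2\lambda b\le C$. Summing over $\theta'=\theta,\theta/2,\dots$ proves the claim. ∎

*Proof of Theorem 3.1.* Insert the Hermite expansion $e^{-y\epsilon-y^2/2}=\sum_l(-y)^l\mathrm{He}_l(\epsilon)/l!$ into Eq. (6). Orthogonality and Jensen's inequality give

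$$
\mathbb E(\epsilon^b-\bar\epsilon)^2\le b^4,\qquad \mathbb E(V^b-h+1)^2\le b^4,\qquad \mathbb E(u_{\pm1}-1)^2\le2b^2 . \tag{7}
$$

In particular, $\eta:=\mathbb E\xi\le\mathbb E|\hat h-h|+b^2$, and $\Pr(\max(u_1,u_{-1})>2)\le4b^2$.

Define the events

$$
R_n=\Big\{b\sum_{|j|\le2n}\xi(x+jb)u_j>b\Big\},\qquad U_n=\Big\{\max_{|j|\le2n}u_j>\frac t{4b}\Big\}.
$$

Suppose $|\delta|>t$, and let $n$ be the power of two with $n\le\min(k,n_{\max})<2n$. If $k\le n_{\max}$, then $R_n\cup U_n$ occurs by Lemma A.1. If $k>n_{\max}$, then $U_n$ occurs: otherwise, the first $n_{\max}$ terms defining each of $k_\pm$ would sum to at least $16b^3n_{\max}/t^2\ge8/t$. Outside an event of probability $4b^2$, the point $x$ also lies in $B_n$ or in its reflected counterpart. The two cases are symmetric, so we treat $B_n$.

Partition $y+b\mathbb Z$ into blocks $I$ of $n$ consecutive points. Let $I^*$ be $I$ together with two blocks on each side. For $x\in I$,

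$$
x\in R_n\ \Rightarrow\ p(x)<\sum_{I^*}p\xi,\qquad\qquad x\in U_n\ \Rightarrow\ p(x)<\frac{4b}t\max_{I^*}p .
$$

On any interval $J$ we have $\sup_Jp\le|J|^{-1}\int_Jp+\int_J|p'|$. Hence $\sum_I\max_{I^*}p\le5(1+1/(nb))$. Apply Lemma A.2, sum over blocks, and average over $y\in[0,b)$. This yields

$$
\Pr(B_n\cap R_n)\le\frac{C\eta}{bt},\qquad \Pr(B_n\cap U_n)\le\frac{Cb}t\Big(1+\frac1t\Big).
$$

There are $O(\log(1/b))$ possible values of $n$. Therefore

$$
\Pr(|\delta|>t)\le4b^2+C\log(1/b)\Big(\frac\eta{bt}+\frac bt+\frac b{t^2}\Big).
$$

Integrating against $2t\,dt$ on $[\sqrt b,2\lambda]$, and using the trivial bound below $\sqrt b$, gives

$$
\mathbb E\min\{\delta^2,4\lambda^2\}\le C\log^2(1/b)\,(b+\eta/b).
$$

Finally,

$$
|\hat\epsilon-\bar\epsilon|\le\min\{|\delta|,2\lambda\}+|\epsilon^b-\bar\epsilon|+(|\bar\epsilon|-\lambda)_+ .
$$

The last two terms have second moments at most $Cb^2$, by Eq. (7), Jensen's inequality and the Gaussian tail bound. Thus

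$$
\mathbb E(\hat\epsilon-\bar\epsilon)^2\le C\log^2(1/b)\big(b+\mathbb E|\hat h-h|/b\big).
$$

Average over the conditioned coordinates and sum over $i$. The second claim follows from $\mathbb E\|\hat h-h\|_1\le\sqrt{dS}$. ∎

### A.2. Proof of Corollary 4.1

Let $y_n$ be the state of the forward Markov chain at level $\sigma_n$. At this level, let $v_n=\mathbb E\|\epsilon-\bar\epsilon\|^2\le d$ and $M_n=M_{\sigma_n}(\hat\epsilon;q)$. The algorithm's kernel $\hat q(\cdot|y_n)$ and the kernel $q(\cdot|y_n,x_0)$ are Gaussians with equal covariance. Hence

$$
\mathbb E D_{\rm KL}\big(q(y_{n-1}|y_n)\,\|\,\hat q(y_{n-1}|y_n)\big)=\tfrac\kappa2(v_n+M_n)-I(x_0;y_{n-1}|y_n).
$$

By the I-MMSE identity (Guo et al., 2005), the derivative of $I(x_0;x_0+\sigma\epsilon)$ with respect to $\sigma^{-2}$ is half the minimum mean squared error for $x_0$. This error is nonincreasing in $\sigma^{-2}$, so

$$
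I(x_0;y_{n-1}|y_n)\ge\tfrac12(\sigma_{n-1}^{-2}-\sigma_n^{-2})\sigma_{n-1}^2v_{n-1}=\frac{\kappa v_{n-1}}{2(1+\kappa)} .
$$

By convexity, the initial KL divergence is at most $\rho/2$. The chain rule, data processing and telescoping give

$$
D_{\rm KL}(q_{\sigma_{\min}}\|\hat q)\le\frac\rho2+\frac\kappa2\sum_nM_n+\frac{\kappa d}2+\frac{N\kappa^2d}2 .
$$

Now use $\kappa\le2b$, $N\kappa\le2\Lambda$, $db=(d^3S)^{1/4}$ and Theorem 3.1. The number of evaluations is at most $2Ndn_{\max}$. ∎

### A.3. Proof of Theorem 5.1

In this subsection, $\lambda\ge1$ is a free parameter.

**Lemma A.3.** *(Weighted interpolation) Let $(s,x_0)\in\{\pm1\}\times\mathbb R$ be independent of $\epsilon\sim\mathcal N(0,1)$. Let $x=x_0+\epsilon$ and $\tau(x)=\mathbb E[s|x]$. For all $\alpha\in(0,1]$,*

$$
\mathbb E\,\mathrm{Cov}(s,\epsilon|x)^2\le\alpha\,\mathbb E\tau^2+C\lambda^4\alpha^{-3}\,\mathbb E\,\mathrm{Cov}(s,\epsilon^2|x)^2+Ce^{-\lambda^2/4}.
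$$

*Proof.* Let $p$ be the density of $x$, and let $F=p^2\tau'=(p\tau)'p-(p\tau)p'$. Both $p$ and $p\tau$ are Gaussian convolutions of finite signed measures, so $F$ vanishes at infinity. Differentiating the convolutions gives

$$
\tau'=-\mathrm{Cov}(s,\epsilon|x),\qquad F'/p^2=\mathrm{Cov}(s,\epsilon^2|x).
$$

We must bound $\int p\tau'^2$. For an interval $I$, put

$$
Z_I=\int_IF'^2p^{-3},\qquad T_I=\int_I\tau^2(\lambda p+|p'|).
$$

Note that $Z_{\mathbb R}=\mathbb E\,\mathrm{Cov}(s,\epsilon^2|x)^2$.

*Good points.* Let $r=1/\lambda$, and call $x$ good if $\mathbb E[e^{r|\epsilon|}|x]\le e$. By Eq. (6) and Jensen's inequality, a good point satisfies

$$
e^{-3/2}\le p(x+y)/p(x)\le e\quad\text{for }|y|\le r. \tag{8}
$$

By Markov's inequality with exponent $\lambda^2$, the other points have probability at most $e^{-\lambda^2}\mathbb Ee^{\lambda|\epsilon|}\le2e^{-\lambda^2/2}$. Since $\tau'^2\le\mathbb E[\epsilon^2|x]$, they contribute at most $Ce^{-\lambda^2/4}$ by Cauchy–Schwarz.

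*Level sets of $F$.* For each $f\in2^{\mathbb Z}$, consider the components $I$ of $\{f/2<|F|<4f\}$. They are bounded intervals, $\tau$ is monotone on each, and every point lies in at most three of them over all $f$. Let $E_I$ be the set of good $x\in I$ with $f\le|F(x)|<2f$. These sets cover all good points with $\tau'\ne0$.

Let $x\in E_I$, and let $J$ be the part of $I$ on either side of $x$. Then $\int_J|F'|\ge f/2$, so Cauchy–Schwarz gives

$$
f^2\le4Z_I\int_Jp^3 . \tag{9}
$$

*Points near an endpoint.* If $|J|\le r$, then Eq. (8) and Eq. (9) give

$$
\int_Jp\tau'^2=\int_JF^2p^{-3}\le Cf^2|J|\,p(x)^{-3}\le C|J|^2Z_I\le CZ_I .
$$

The intervals $J$ attached to one endpoint are nested. Hence all points of $E_I$ within distance $r$ of an endpoint together contribute at most $CZ_I$.

*The remaining points.* Let $E'_I$ be the rest of $E_I$. For $x\in E_I'$, put $A(x)=|\tau(x)|+r|\tau'(x)|$, and choose a side $J$ along which $|\tau|$ increases away from $x$. Let $J_1$ be the part of $J$ at distance more than $r/2$ from $x$.

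By Eq. (8), $|\tau'|\ge c|\tau'(x)|$ within distance $r$ of $x$. Thus $|\tau|\ge cA(x)$ on $J_1$. Since $|J_1|\ge r/2$, we also have $\sup_{J_1}p\le\int_{J_1}(2\lambda p+|p'|)$. By Eq. (8), the supremum and the integral of $p$ over $J$ are at most constant multiples of those over $J_1$. Therefore

$$
A(x)^2\sup_Jp\le CT_I,\qquad \lambda A(x)^2\int_Jp\le CT_I .
$$

Let $A_I=\sup_{E_I'}A$. Then Eq. (9) yields $f^2A_I^6\le CZ_IT_I^3/\lambda$.

On $E'_I$ we have $p\tau'^2=|F|^{1/2}|\tau'|^{3/2}\le(2f\lambda A_I)^{1/2}|\tau'|$. Monotonicity of $\tau$ gives $\int_{E'_I}|\tau'|\le2A_I$. Hence

$$
\int_{E'_I}p\tau'^2\le C\lambda^{1/2}(f^2A_I^6)^{1/4}\le C(\lambda Z_I)^{1/4}T_I^{3/4}.
$$

*Summation.* We have $T_{\mathbb R}\le2\lambda\mathbb E\tau^2+\mathbb E(|\epsilon|-\lambda)_+\le2\lambda(\mathbb E\tau^2+e^{-\lambda^2/2})$. Summing over all $I$ with Hölder's inequality gives

$$
\int p\tau'^2\le C\lambda Z_{\mathbb R}^{1/4}\big(\mathbb E\tau^2+e^{-\lambda^2/2}\big)^{3/4}+CZ_{\mathbb R}+Ce^{-\lambda^2/4}.
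$$

Young's inequality finishes the proof. ∎

*Proof of Theorem 5.1.* Draw a uniform sign $s$, and then $x_0\sim q^s$. At level $\sigma$, let

$$
p=\frac{q_\sigma^++q^-_\sigma}2,\qquad \pi_\pm=\frac{q_\sigma^\pm}{2p},\qquad \tau=\pi_+-\pi_-,\qquad D(\sigma)=\int p\tau^2 .
$$

Both $p$ and $p\tau$ solve the heat equation in the variable $\sigma^2$. Therefore $(\partial_{\sigma^2}-\frac12\Delta)(p\tau^2)=-p\|\nabla\tau\|^2$. Locally uniformly in $\sigma$, the first two spatial derivatives of $p\tau^2$ are bounded by a multiple of $p\,\mathbb E[1+\|\epsilon\|^2|x]$. We may thus integrate in $x$ to get the de Bruijn-type identity

$$
-\frac{dD}{d\log\sigma^2}=\sigma^2\,\mathbb E\|\nabla\tau\|^2=\mathbb E\|\mathrm{Cov}(s,\epsilon|x)\|^2 . \tag{10}
$$

Let $h^\pm$ be the exact SN functions of $q^\pm$. Then $\mathrm{Cov}(s,\epsilon^2|x)=2\pi_+\pi_-(h^+-h^-)$. Using $4\pi_+\pi_-\le1$,

$$
\mathbb E\|\mathrm{Cov}(s,\epsilon^2|x)\|^2\le2\,\mathbb E\big[\pi_+\|h^+-\hat h\|^2+\pi_-\|h^--\hat h\|^2\big]\le2S .
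$$

Apply Lemma A.3 to each coordinate conditionally on the others, sum over coordinates, and integrate Eq. (10). Since $D$ is nonincreasing,

$$
D(\sigma_{\min})\le D(\sigma_{\max})+\Lambda\big(\alpha d\,D(\sigma_{\min})+C\lambda^4\alpha^{-3}S+Cde^{-\lambda^2/4}\big).
$$

The choices $\alpha=1/(2d\Lambda)$ and $\lambda^2=4\log(e/S)$ give

$$
D(\sigma_{\min})\le2D(\sigma_{\max})+C\Lambda^4d^3S\log^2(e/S).
$$

We have $\mathrm{TV}(q_\sigma^+,q_\sigma^-)^2=(\mathbb E|\tau|)^2\le D(\sigma)$. Finally, the Hellinger triangle inequality gives

$$
D(\sigma_{\max})\le\int\Big(\sqrt{q^+_{\sigma_{\max}}}-\sqrt{q^-_{\sigma_{\max}}}\Big)^2\le2\sum_\pm D_{\rm KL}\big(q^\pm_{\sigma_{\max}}\|\mathcal N(0,\sigma_{\max}^2I)\big)\le2\rho .\qquad∎
$$

### A.4. Proof of Theorems 3.2 and 5.2

For $m\in(0,1]$, define probability densities on $\mathbb R$ by

$$
f_\pm(x)=c_me^{\pm x}w(x),\qquad w(x)=\frac1{1+m^2\cosh^2x},\qquad c_m=\frac{m\sqrt{1+m^2}}\pi\in\Big[\frac m\pi,\frac m2\Big].
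$$

The normalization follows from symmetry and the substitution $y=\sinh x$. Since $f_\pm\le2e^{-|x|}/m$, their second moments are at most $C\log^2(e/m)$.

Draw a uniform sign $s$ and $x_0\sim f_s$, and let $x=x_0+\sigma\epsilon$. Write

$$
p_\pm=f_\pm*\mathcal N(0,\sigma^2),\quad p=\frac{p_++p_-}2,\quad \tau=\mathbb E[s|x],\quad \zeta=\mathrm{Cov}(s,\epsilon^2|x).
$$

Let $\omega(\sigma)=\int\min(p_+,p_-)=1-\mathbb E|\tau|$, which is nondecreasing by data processing. Let $A_\sigma=\mathbb Ee^{5\sigma|\epsilon|}\le2e^{13\sigma^2}$.

**Lemma A.4.** *(The exponential valley)*

1. $f_\pm/A_\sigma\le p_\pm\le A_\sigma f_\pm$, *and* $\omega(\sigma)\le A_\sigma m$.
2. $|\zeta|\le10\sigma^2A_\sigma^6m^2$ *everywhere.*
3. *If $m\cosh(1+\sigma+\sigma^2)\le1$, then $\omega(\sigma)\ge me^{\sigma^2/2}/20$.*

*Proof.* Put $z=1-w\le\min\{1,m^2\cosh^2x\}$. Then $w'/w=-2z\tanh x$ and $z'=2z(1-z)\tanh x$. Hence $|w'/w|\le2z$ and $|w''/w|\le6z$, so

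$$
|f_\pm''-f_\pm|\le10m^2f_\pm\cosh^2x . \tag{11}
$$

If $\log G$ is $5$-Lipschitz, then $G/A_\sigma\le G*\mathcal N(0,\sigma^2)\le A_\sigma G$, where the lower bound uses Jensen's inequality. This applies to $f_\pm$ and to $f_\pm\cosh^2$. Since $\int\min(f_+,f_-)\le2c_m\le m$, part 1 follows.

Convolving Eq. (11) gives $|p_\pm''/p_\pm-1|\le10A_\sigma^2m^2\cosh^2x$. Also,

$$
\zeta=\frac{2\sigma^2p_+p_-}{(p_++p_-)^2}\Big(\frac{p_+''}{p_+}-\frac{p_-''}{p_-}\Big),\qquad \frac{p_+p_-}{(p_++p_-)^2}\le\frac{A_\sigma^4}{4\cosh^2x}.
$$

This proves part 2.

For part 3, write $p_\pm(x)=c_me^{\pm x+\sigma^2/2}\,\mathbb Ew(x\pm\sigma^2+\sigma\epsilon)$. When $|x|\le1$ and $|\epsilon|\le1$, the value of $w$ here is at least $1/2$. Integrating over $|x|\le1$ gives the bound. ∎

*Proof of Theorem 5.2.* Take $d$ independent copies $(s_i,x_{0,i})$ of the model above, and let $\hat h$ be the exact SN function of $x_0$. Let $q^\pm$ be the law of $x_0$ after reweighting by $1\pm\theta\prod_is_i$. The moment bound holds because this weight is at most $3/2$. Bayes' rule gives

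$$
q_\sigma^\pm=p^{\otimes d}\Big(1\pm\theta\prod_j\tau(x_j)\Big),\qquad 
h_i^\pm-\hat h_i=\frac{\pm\theta\,\zeta(x_i)\prod_{j\ne i}\tau(x_j)}{1\pm\theta\prod_j\tau(x_j)} .
$$

Since $\mathbb E\tau^2\le1-\omega(\sigma)$, we obtain

$$
S_\sigma(\hat h;q^\pm)\le2\theta^2d\,(1-\omega(\sigma))^{d-1}\,\mathbb E\zeta^2,\qquad 
\mathrm{TV}(q_\sigma^+,q_\sigma^-)=\theta(1-\omega(\sigma))^d . \tag{12}
$$

Choose $m=1/(2A_1d)$. For $\sigma\le1$, Lemma A.4(1) gives $\omega(\sigma)\le1/(2d)$, so the total variation distance is at least $\theta/2$.

We always have $\mathbb E\zeta^2\le\mathrm{Var}(\epsilon^2)=2$. This proves the loss bound for bounded $d$, so assume that $d$ is large. Define $\sigma_*$ by $e^{\sigma_*^2/2}=320A_1\log d$.

For $\sigma\le\sigma_*$, the factor $\sigma^2A_\sigma^6$ is polylogarithmic in $d$. Lemma A.4(2) and Eq. (12) give $S_\sigma\le C\theta^2dm^4\log^Cd$, as required.

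For $\sigma\ge\sigma_*$, note that $\cosh(1+\sigma_*+\sigma_*^2)$ is polylogarithmic in $d$, so Lemma A.4(3) applies at $\sigma_*$. Thus $\omega(\sigma)\ge\omega(\sigma_*)\ge8\log d/d$, and Eq. (12) gives $S_\sigma\le4\theta^2d\cdot d^{-4}$. ∎

*Proof of Theorem 3.2.* By scaling, take $\sigma=1$. Use the preceding construction in dimension one, with $\theta=1/2$ and any $m\in(0,1]$. The two laws have noisy densities $p(1\pm\tau/2)$. Their SN losses are at most $Cm^4$, by Eq. (12) and Lemma A.4(2). Their optimal noise predictions satisfy

$$
|\bar\epsilon^+-\bar\epsilon^-|=\frac{|\tau'|}{1-\tau^2/4}\ge|\tau'| .
$$

By symmetry, $\tau(0)=0$. At $a=\log(\sqrt3A_1)$, Lemma A.4(1) gives $p_+/p_-\ge3$, so $\tau(a)\ge1/2$. It also gives $p\ge cm$ on $[0,a]$. Hence every scalar function $\hat\epsilon$ satisfies

$$
\sum_\pm\int p\,(1\pm\tau/2)(\hat\epsilon-\bar\epsilon^\pm)^2\ge\frac14\int_0^ap\tau'^2\ge cm . \tag{13}
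$$

In dimension $d$, consider the $2^d$ products of these two laws, and apply the scalar $\hat h$ to each coordinate. Every product has SN loss at most $Cdm^4$. Choose the $d$ signs uniformly at random. For coordinate $i$, condition on the other signs and coordinates, and apply Eq. (13). The average of $M_1(\hat\epsilon;q)$ over the products is then at least $cdm$. Taking $m=(S/(Cd))^{1/4}$ completes the proof. ∎

### A.5. Proof of Proposition 3.3

For part 1, we have $\bar\epsilon=\sigma(x\mp v)/(1+\sigma^2)$ and $\mathrm{Cov}(\epsilon|x)=I/(1+\sigma^2)$. The $i$-th NPR coordinate is $(1+\sigma^2)^{-1}+\sigma^2v_i^2/(1+\sigma^2)^2$ for either sign.

For part 2, let $v\in[1/2,1]$ be a random scalar with density $\nu(v)\propto(1+v)^{d/2-2}e^{-dv/8}$. Put

$$
a(v)=\tfrac12\sqrt{d(1-v^2)},\qquad g_v^\pm=\mathcal N(\pm a(v)e_1,vI),\qquad p_\pm=\int\nu(v)g_v^\pm\,dv .
$$

Since $v\ge1/2$, each $p_\pm$ equals $q^\pm_\sigma$ for a data distribution $q^\pm$. Direct differentiation gives

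$$
2(1-v^2)\partial_vg_v^\pm=(\Delta-\|x\|^2+a^2+dv)g_v^\pm,\qquad \big(2(1-v^2)\nu\big)'=(d-4-dv-a^2)\nu .
$$

Thus $(\Delta-\|x\|^2+d-4)(\nu g_v^\pm)=\partial_v\big(2(1-v^2)\nu g^\pm_v\big)$. Integrating in $v$,

$$
\Delta p_\pm=(\|x\|^2-d+4)p_\pm-\tfrac32\nu(\tfrac12)\,g^\pm_{1/2}.
$$

For $d\ge16$ we have $d/16\le(\log\nu)'\le d/4$, and hence $\nu(1/2)\le4e^{-d/64}$. By Eq. (1), $\mathbb E[\|\epsilon\|^2|x]=d+\Delta p_\pm/(2p_\pm)$. So the function $(\|x\|^2+d+4)/2$ has an error $Y$ with $\mathbb E|Y|\le3e^{-d/64}$ under both laws. Since $\mathbb E|Y|^3\le Cd^3$, Cauchy–Schwarz gives $\mathbb EY^2\le e^{-cd}$ for large $d$.

The bounds on $(\log\nu)'$ also give $\mathbb E(1-v)\le C/d$ and $\Pr(1\le d(1-v)\le2)\ge c$. On the latter event, $3/8\le a^2\le1$. Write $x_1=\pm a+\sqrt v\,G$ with $G$ standard Gaussian. Then

$$
x_1+\partial_1\log p_\pm(x)=\mathbb E_\pm\big[\pm a-(1-v)G/\sqrt v\,\big|\,x\big].
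$$

Given $\hat\epsilon$, let $M=\max_\pm M_\sigma(\hat\epsilon;q^\pm)$, $y(x)=x_1-\hat\epsilon_1(x)/\sigma$ and $B=\{y\le0\}$. The last display implies

$$
\mathbb E_\pm\big|y\mp\mathbb E_\pm[a|x]\big|\le\sqrt{2M}+C/d .
$$

Since $a\ge0$, it follows that

$$
2\big(\sqrt{2M}+C/d\big)\ge\mathbb E_+[a1_B]+\mathbb E_-[a1_{B^c}]\ge\int\nu(v)\,a(v)\big(1-\mathrm{TV}(g_v^+,g_v^-)\big)\,dv\ge c .
$$

Hence $M\ge c$ for large $d$. ∎
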